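# Random Check-Ins Are Near-Optimal for Every Pattern of Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification in federated learning depends on when devices are online. Existing analyses treat a few regular forms of availability that are known in advance. We determine, for every availability pattern, how well a differentially private federated protocol can optimize a smooth non-convex objective in high dimension. Clients may have individual privacy and participation budgets, and may belong to several populations that are online at different times. The optimal error is given by an explicit min–max function of the pattern, up to logarithmic factors and a polynomial in the number of populations. One protocol attains it on all patterns: the $k$-th time a client sees a round that needs her, she checks in with probability proportional to $1/\sqrt k$. Nobody needs to know the number of clients or any future availability. The matching lower bound holds for a trusted server that knows the whole pattern, schedules clients secretly, keeps secret state, and requests local computation.

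## 1 Introduction

Private training obtains much of its accuracy from uncertainty about which records enter which update. In cross-device federated learning (FL), the server cannot create this uncertainty by sampling from a list of clients, because devices come and go on their own schedules.

Balle, Kairouz, McMahan, Thakkar and Thakurta [3] showed that clients can supply the randomness themselves through *random check-ins*. Each client draws a time from a window and offers her update then. They analyzed one common window and regularly sliding windows, and called for protocols that handle the full range of systems constraints. Real availability is harder in several ways. A device does not know when it will next be online, the load varies, and the devices online at night hold different data from those online by day.

This leaves two questions. How much accuracy does a given pattern of availability permit? And how much of it is lost when decisions are made locally, with no knowledge of the pattern? We answer both for smooth non-convex optimization. We use the threat model of [3], in which the server is trusted and the adversary sees all intermediate models.

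**Contributions**

1. We define the *capacity* $T^\star$ of a pattern and prove that, in high dimension, the optimal gradient norm is $\widetilde\Theta(1/\sqrt{T^\star})$ on every pattern (Theorem 4.1).
2. We give a check-in protocol that attains this bound without knowing the pattern. Central scheduling and complete foresight together improve on it by at most logarithmic factors, for a fixed number of populations.
3. The lower bound requires only that the public transcript be private. It covers sampling, shuffling, correlated noise and multiple local steps.
4. For individually smooth losses, one population and one check-in per client, we give a second characterization that also holds for every pattern (Theorem 5.1).

**Related work** Amplification analyses have been sharpened for shuffling [13], for random allocation [15], and for correlated noise [7]. These results bound the privacy of a prescribed sampling scheme. DP-FTRL [18] instead gives up sampling and correlates the noise. Client-side participation decisions with local accounting appear in [16]. Feldman, McMillan and Talwar [14] privatize batch sizes and amplify that release together with the gradients. Our treatment of round closing times uses the same principle.

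For non-convex losses, Arora et al. [1] give private variance-reduced algorithms. They also argue informally that combining fingerprinting with the oracle bounds of [2] should obstruct faster methods based on private gradients. Menart and Nikolov [20] prove oracle lower bounds for convex losses. Their non-smooth bound requires each minibatch response to be private by itself. Neither work models availability.

Our lower bound builds on hidden chains [6, 2], on fingerprinting [5, 4], and on the idea of embedding many estimation problems in sequence [17]. The new steps are a construction in which every link of the chain must be paid for by clients who are online at that time, and a proof that online check-ins collect nearly as much as any schedule.

## 2 Background and Problem Formulation

**Differential Privacy** Two distributions are $(\varepsilon,\delta)$-*close* if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. We use three known facts.

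* **(F1)** [10, Theorem 3.23] Draw $Z\sim\mathrm{Lap}(2)$ once. Report the first $i$, if any, with $c_i+\mathrm{Lap}(4)\ge B+Z$, using fresh noise for each $i$. If every $c_i$ changes by at most 1, the probability of each outcome changes by a factor of at most $e$.
* **(F2)** [8; 10, Theorem A.1] Releasing $k$ adaptively chosen vectors of $\ell_2$-sensitivity 1, each with noise $N(0,\varsigma^2I)$, is $(1,\delta_0)$-DP if $\varsigma^2\ge4k\ln(1.25/\delta_0)$.
* **(F3)** [19, Theorem 3.5] Suppose the $k$-th of $M$ conditional output distributions are $(\epsilon_k,\delta_0)$-close for every history, and put $v=\sum_k\epsilon_k^2$. Then the joint distributions are $(v/2+\sqrt{2v\ln(1/\delta')},\,\delta'+M\delta_0)$-close.

**Problem Setup** Time consists of ticks $1,\dots,M$. Client $j\in[n]$ has a nonempty availability set $R_j\subseteq[M]$, a population $g_j\in[G]$, a privacy budget $\varepsilon_j\in(0,1]$, and an integer participation budget $r_j\ge1$. Together these form the *pattern* $\mathcal R$, which is fixed and is not treated as private. Every population has a client. The sets $R_j$ are disjoint: a time slot with several available clients is represented by one tick for each of them.

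We assume $\delta\le1/n$ and write $L=\ln(4Md/\delta)$. The letters $c,C$ denote absolute constants, and $\widetilde\Theta$ hides polynomials in $G$ and $L$.

The private record of client $j$ is a continuously differentiable 1-Lipschitz loss $\ell_j:\mathbb R^d\to\mathbb R$. Records are independent, with $\ell_j\sim P_{g_j}$. Let $F_g=\mathbb E_{\ell\sim P_g}\ell$. The objective $F=\frac1G\sum_gF_g$ has a 1-Lipschitz gradient, and $F(0)-\inf F\le1$.

If every $r_j=1$, as in [3], we assume nothing else. If clients may be reused, we set overfitting aside by assuming that $b$ independent losses from any $P_g$ satisfy

$$\mathbb E\sup_\theta\Big\|\sum_{j\le b}\big(\nabla\ell_j(\theta)-\nabla F_g(\theta)\big)\Big\|^2\le b. \tag{1}$$

Our hard instances satisfy (1), so the upper and lower bounds concern the same class.

**Definition 2.1 (Federated protocol).** At each tick the server publishes a broadcast. It may then secretly contact the available client, but it contacts client $j$ at most $r_j$ times in total. A contacted client runs a randomized local routine. Its inputs are the broadcasts so far and a secret message of at most $d/10^5$ bits from the server. The routine makes at most $M$ adaptive value and gradient queries to her loss and returns everything to the server. At the end the server publishes $\hat\theta$.

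The protocol is *private* if, for each $j$, replacing $\ell_j$ yields $(\varepsilon_j,\delta)$-close distributions of the broadcasts and $\hat\theta$.

The server has unlimited memory and computation. It can simulate check-in decisions that do not depend on the records, so these are included. The *error* of a protocol is the supremum of $\mathbb E\|\nabla F(\hat\theta)\|$ over admissible $P_1,\dots,P_G$. Let $\mathrm{Opt}(\mathcal R)$ be the infimum of the error over private protocols designed with full knowledge of $\mathcal R$.

**Definition 2.2 (Capacity).** A *demand map of order $T$* is a function $h:[M]\to[G]$ that changes value at most $T-1$ times. Let $R_j^h=\{i\in R_j:h(i)=g_j\}$. For a partition of $[M]$ into at most $T$ intervals, let $k_j$ be the number of intervals that meet $R_j^h$. Define

$$\Phi_h(T)=\max_{\text{partitions}}\ \sum_j\min\{\varepsilon_j\sqrt{k_j},\,r_j\},\qquad \Phi(T)=\min_{h\text{ of order }T}\Phi_h(T).$$

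The capacity $T^\star$ is the largest $T\geq 1$ with $\Phi(T)\ge T^{3/2}\sqrt d$, or 1 if there is none.

The map $h$ names the population that is needed at each time, and the partition places the rounds. A client who could have served in $k$ rounds is worth $\varepsilon_j\sqrt k$, up to her participation budget. Merging intervals in groups of $\lambda$ shows that

$$\Phi_h(\lambda T)\le\sqrt\lambda\,\Phi_h(T)\qquad\text{for all integers }\lambda\ge1. \tag{2}$$

## 3 Distributed Learning with Adaptive Check-Ins

### 3.1 Check-Ins without a Window

In our protocol, rounds end when enough updates have arrived. A client counts the rounds she has seen, and her check-in probability decreases with this count. Let

$$B_t=t+40L\sqrt{dt},\qquad\gamma=\frac1{20L}.$$

**Algorithm 1: $\mathcal A_{ada}$.**

*Server-side protocol.* Set $\theta_1=0$. In round $t=1,2,\dots$:

1. Declare every population $g$ open. Give it a count $c_g=0$, a sum $S_g=0$, and a secret threshold $B_t+\mathrm{Lap}(2)$.
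2. At each tick, broadcast $t$, $\theta_t$ and the set of open populations. Add any check-in to the count and sum of its population. Then close each open $g$ for which $c_g+\mathrm{Lap}(4)$ reaches its threshold.
3. Once all populations are closed, end the round and set
$$\theta_{t+1}=\theta_t-\frac{\sum_gS_g+N(0,4L\cdot I)}{GB_t}.$$

After tick $M$, output $\theta_t$ for a uniformly random completed round $t$, or 0 if there is none.

*Client-side protocol for client $j$.* Set $k=0$. When available, she *considers* the current round if her population is open, she has not considered this round before, and she has checked in fewer than $r_j$ times. To consider a round, she increments $k$ and then, with probability $\gamma\varepsilon_j/\sqrt k$, sends $(g_j,\nabla\ell_j(\theta_t))$.

The server needs only $d$, $G$, $\delta$ and the horizon $M$. It is never told $n$, the sets $R_j$, or the budgets.

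### 3.2 Privacy Analysis

**Theorem 3.1 (Amplification under arbitrary availability).** The protocol $\mathcal A_{ada}$ is private on every pattern.

**Remark 1** The thresholds must be noisy. With an exact threshold, a closing time would reveal that the client available at that tick had checked in.

### 3.3 Utility Analysis

The protocol spends budgets as early as it can, so one might expect it to waste clients who would be more useful later. The next result shows that the waste is small on every pattern.

**Theorem 3.2 (Number of rounds).** If $\Phi(T)>10GTB_T/\gamma$, then $\mathcal A_{ada}$ completes at least $T$ rounds with probability at least $1-2/M$.

**Theorem 3.3 (Utility guarantee).** Under the same condition, the error of $\mathcal A_{ada}$ is at most $6\sqrt{L/T}$.

**Proof Sketch for Theorem 3.2** A run with few rounds certifies that $\Phi$ is small. The last population to close in each round defines a demand map. Every available client of that population considered the round or had used up her budget, and still the round filled only once. The final check-in probabilities then act as dual weights that bound every partition at once. Full proofs of all results are in Appendix A.

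## 4 Optimality for Every Pattern

**Theorem 4.1 (Main theorem).** For every pattern with $d\ge CGL^{3/2}T^\star$,

$$\frac{c}{G^{3/2}L^{1/4}\sqrt{T^\star}}\ \le\ \mathrm{Opt}(\mathcal R)\ \le\ \mathrm{error}(\mathcal A_{ada})\ \le\ \frac{CG^{1/2}L^{3/2}}{\sqrt{T^\star}}.$$

**Remark 2** Since $\Phi\le\sum_jr_j$, the dimension condition holds for all availability sets once $\sum_jr_j\le d^2/\mathrm{poly}(G,L)$.

**Comparison of Availability Patterns** Table 1 evaluates the theorem for common budgets $\varepsilon$ and $r$. Write

$$\alpha_0=\Big(\frac{\sqrt d}{\varepsilon n}\Big)^{1/2}+\Big(\frac{\sqrt d}{nr}\Big)^{1/3}.$$

| Pattern | Optimal error, up to logarithms |
|---|---|
| All clients available in each of $n$ slots | $\alpha_0$ |
| $k$ sweeps, each client appearing once per sweep | $\alpha_0+\big(\frac{\sqrt d}{\varepsilon n\sqrt k}\big)^{1/3}$ |
| Sliding windows of $m\le n$ slots, as in [3] | $\alpha_0+\min\big\{\big(\frac{\sqrt d}{\varepsilon n}\big)^{1/3},\big(\frac{\sqrt d}{\varepsilon\sqrt{nm}}\big)^{1/2}\big\}$ |
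| Two equal populations online in alternation, for $D$ days | $\alpha_0+D^{-1/2}$ |

*Table 1: Rates in the range of Theorem 4.1, capped at 1. The first three rows have $G=1$.*

Availability is useful when it is spread over many rounds. With one check-in per client, $1/\varepsilon^2$ brief appearances in separate sweeps are as good as permanent availability. A contiguous window shorter than a round is no better than a single appearance.

**Proof Sketch for the Lower Bound** The hard objective has $T$ levels. Each level hides a vector, about which the clients of one population hold noisy information. The next level becomes visible only after a query close to this vector. Fingerprinting shows that such a query must correlate with the clients' noise, with total score about $\sqrt{Td}$ per level.

An adversary who knows the objective can reconstruct these queries and the level boundaries from the broadcasts. This works even for queries made inside a local routine, because there are few enough possible records to try them all. Privacy limits the total score of a client who was available during $k$ levels to about $\varepsilon_j\sqrt k$. Her participation budget limits it to about $r_j$. Hence $\Phi_h(T)\gtrsim T^{3/2}\sqrt d$.

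## 5 Variation: Individually Smooth Losses

Suppose that each loss also has a 1-Lipschitz gradient, that $G=1$, and that every $r_j=1$. We keep the check-in rule and change the work done in a round. We use SPIDER gradient differences [12] with tree aggregation [9]. Related private algorithms appear in [1, 21].

**Algorithm 2: $\mathcal A_{vr}$.** Let $B'_t=40L^2(t+\sqrt d)$. Round $t$ has $t$ steps, with models $\theta_{t,1},\dots,\theta_{t,t}$. Each step ends by the noisy threshold rule of Algorithm 1.

1. In step 1 the quota is $tB'_t$, and a check-in sends $\nabla\ell_j(\theta_{t,1})$.
2. In step $s\ge2$ the quota is $B'_t$, and a check-in sends $t(\nabla\ell_j(\theta_{t,s})-\nabla\ell_j(\theta_{t,s-1}))$.
3. When a dyadic interval of steps ends, the server releases the sum of its messages plus $N(0,9L^2I)$.
4. After step $s$, the server adds the releases in the dyadic decomposition of $[s]$ and divides by $tB'_t$. It moves a distance $1/t$ in the direction opposite to this estimate.

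Each round starts where the previous one ended. A client still considers each round at most once. The output is a uniform model from a uniform completed round.

**Theorem 5.1.** Let $T^\sharp$ be the largest $T\ge 1$ with $\Phi(T)\ge T^2\sqrt d$, or 1 if there is none. The protocol $\mathcal A_{vr}$ is private. If $d\ge C(LT^\sharp)^2$, then for this class of losses

$$\frac c{\sqrt L\,T^\sharp}\le\mathrm{Opt}(\mathcal R)\le\mathrm{error}(\mathcal A_{vr})\le\frac{CL^3}{T^\sharp}.$$

**Remark 3** If each client appears once, the rate is $(\sqrt d/\varepsilon n)^{1/2}$, which is the single-pass population rate of [1] in this range of $d$. Under permanent availability it improves to $(\sqrt d/n)^{1/2}+(\sqrt d/\varepsilon n)^{2/3}$.

## 6 Conclusion

One combinatorial quantity determines what a pattern of availability is worth for private non-convex training. Clients who use only their own coins and a counter can realize nearly all of that value.

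The results have limits. The logarithmic factors and the dependence on $G$ are not optimized, and reuse of clients requires (1). The lower bound uses non-convexity, high dimension and public broadcasts. It does not settle convex problems, or systems that can send clients an entire model in secret.

## A Omitted Results and Proofs

### A.1 Proof of Theorem 3.1

Fix data sets that differ at client $j$, and condition on the coins of all other clients. Their check-ins are then functions of the broadcasts.

In each round, mark the first tick of $R_j$ at which population $g_j$ is open, if there is one. The marked ticks $i_1<i_2<\cdots$ are determined by the broadcasts. The transcript through the broadcast at $i_1$ does not depend on $\ell_j$.

Condition on the transcript through the broadcast at $i_k$. Client $j$ now checks in with some probability $q\le p_k:=\gamma\varepsilon_j/\sqrt k$. This $q$ may depend on the data set, through the posterior probability that her budget is used up. Her decision is conditionally independent of the current thresholds, because they were drawn at the start of this round and she has not yet affected it.

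The continuation through the broadcast at $i_{k+1}$, or to the end, therefore has law $(1-q)\nu+q\nu_1$. Here $\nu$ is the law without her check-in, which is the same for both data sets, and $\nu_1$ is the law with it.

A check-in raises her population's count by 1 from tick $i_k$ on. It does not change the probability that the population stayed open until then. By (F1), it changes the conditional probability of each closing time by a factor of at most $e$. Given all closing times, it changes the sum by a vector of norm at most 1. By (F2) with $\delta_0=\delta/(2M)$ and post-processing, $\nu_1(S)\le e^2\nu(S)+\delta_0$ for all events $S$.

Under either data set, the probability of $S$ thus lies between $(1-p_k)\nu(S)$ and $(1+7p_k)\nu(S)+\delta_0$. The two continuations are $(9p_k,\delta_0)$-close. Finally,

$$\sum_{k\le M}(9p_k)^2\le81\gamma^2\varepsilon_j^2L=\frac{81\varepsilon_j^2}{400L},$$

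so (F3) with $\delta'=\delta/2$ gives $(\varepsilon_j,\delta)$-closeness. ∎

### A.2 Proofs of Theorems 3.2 and 3.3

**A good event.** With probability at least $1-1/M$, all of the at most $2MG$ Laplace variables have magnitude at most $16L$. Then every count in round $t$ is at most $B_t+33L\le2B_t$, and every count at closing is within $33L$ of $B_t$.

Fix a population. Let $N_i$ indicate a check-in from it at tick $i$, and let $\pi_i$ be its probability given the full past. From any starting tick, $\exp\sum_i(\pi_i/2-N_i)$ is a supermartingale. Apply the maximal inequality and a union bound over starting ticks and populations. With probability at least $1-1/M$,

$$\sum_i\pi_i\le2\sum_iN_i+6L$$

on all intervals and for all populations. We assume both events below.

**Proof of Theorem 3.2.** Suppose fewer than $T$ rounds are completed, and put $B=B_T$. At most $T$ rounds cover $[M]$. In each of them, each population has at most $2B$ check-ins and total check-in probability at most $5B$.

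Label each round by a population that is open in all its broadcasts. This gives a demand map $h$ of order $T$.

The clients who use their whole participation budget satisfy $\sum r_j\le2GBT$. Let $U$ consist of the other clients with $R_j^h\ne\emptyset$, and let $\bar k_j$ be the final counter of client $j$. Each $j\in U$ considers every round that meets $R_j^h$. Each of her $\bar k_j$ considerations has check-in probability at least $\gamma\varepsilon_j/\sqrt{\bar k_j}$. Therefore

$$\sum_{j\in U}\gamma\varepsilon_j\sqrt{\bar k_j}\le5GBT.$$

Take any partition into at most $T$ intervals, with counts $k_j$ as in Definition 2.2. Its common refinement with the rounds has at most $2T$ pieces, and $R_j^h$ meets at least $k_j$ of them. Each piece lies in one round. So the clients of $U$ for which $R_j^h$ meets a given piece satisfy $\sum\gamma\varepsilon_j/\sqrt{\bar k_j}\le5B$. Summing over pieces,

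$$\sum_{j\in U}\gamma\varepsilon_j\frac{k_j}{\sqrt{\bar k_j}}\le10BT.$$

By Cauchy–Schwarz, $\sum_{j\in U}\gamma\varepsilon_j\sqrt{k_j}\le\sqrt{50G}\,BT$. Hence

$$\Phi(T)\le\Phi_h(T)\le2GBT+\sqrt{50G}\,BT/\gamma\le10GBT/\gamma,$$

contrary to the hypothesis. ∎

**Proof of Theorem 3.3.** The check-in times and closing times are independent of the records and the Gaussian noise. Condition on them within the good event. Write the update as $\theta_{t+1}=\theta_t-\nabla F(\theta_t)-e_t$, where

$$GB_te_t=\sum_g\big(S_g-c_g\nabla F_g(\theta_t)\big)+\sum_g(c_g-B_t)\nabla F_g(\theta_t)+N(0,4L\cdot I).$$

We have $\mathbb E\|S_g-c_g\nabla F_g(\theta_t)\|^2\le c_g$. If all $r_j=1$, this holds because the batch is independent of $\theta_t$. Otherwise it follows from (1). Thus

$$\mathbb E\|e_t\|^2\le\frac{3\,(2B_t+(33L)^2+4Ld)}{B_t^2}\le\frac{12}t.$$

Smoothness gives $F(\theta_{t+1})\le F(\theta_t)-\frac12\|\nabla F(\theta_t)\|^2+\frac12\|e_t\|^2$. Summing over the completed rounds gives $\sum_t\mathbb E\|\nabla F(\theta_t)\|^2\le2+12L$.

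There are at least $T$ such rounds. Also $\|\nabla F\|\le1$ and $T\le\Phi(T)\le M$. The error is therefore at most $\sqrt{14L/T}+2/M\le6\sqrt{L/T}$. ∎

### A.3 The Hard Instance

Let $C_0$ be a sufficiently large integer constant. Take integers $T$ and $\sigma^2$ with

$$G\mid T,\qquad\sigma^2\ge C_0T,\qquad d\ge C_0\sigma^2L. \tag{3}$$

Put $w=\lfloor d/(2\sigma^2)\rfloor$, $p=w\sigma^2\ge d/4$ and $q=\lfloor d/(2T)\rfloor$. Write $\theta=(y,z_1,\dots,z_T)$ with $y\in\mathbb R^p$ and $z_t\in\mathbb R^q$. Any remaining coordinates are unused. Split $[p]$ into $\sigma^2$ blocks of size $w$.

**Hidden parameters and records.** For each level $t\in[T]$, independently draw $\mu_t$ uniformly from $[-1,1]^p$ and an *address* $a_t$ uniformly from $\{\pm q^{-1/2}\}^q$. Put $v_t=\mu_t/\sqrt p$ and $g(t)=1+(t\bmod G)$.

Client $j$ has one *key* $u_{j,t}$ per level. If $g_j\ne g(t)$, it is zero. Otherwise she draws a uniform block $J_{j,t}$, and independent signs $x_{j,t}\in\{\pm1\}^{J_{j,t}}$ whose means are given by $\mu_t$. Her key is $G\sigma^2x_{j,t}/\sqrt p$, padded with zeros. It has mean $Gv_t$ and norm $G\sigma$.

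There are at most $G(\sigma^22^w)^T\le\exp(L+2p/C_0)$ possible tuples of keys.

**The loss.** Fix the following smooth functions from $[0,\infty)$ to $[0,1]$.

* $\chi$ equals 1 on $[0,1]$ and 0 on $[2,\infty)$, with $|\chi'|\le2$.
* $\psi$ is nonincreasing, equals 1 on $[0,1/40]$, and equals 0 on $[1/20,\infty)$.
* $\beta$ is nonincreasing, equals 1 on $[0,0.1]$ and 0 on $[0.4,\infty)$, and has $\beta'\le-1$ on $[0.2,0.3]$.
* $\zeta$ equals 1 on $[0.24,0.26]$ and 0 outside $[0.2,0.3]$.

In any dimension, let $P(x)=x\,\chi(\|x\|/6)$. Let $Q(x)=\|x\|^2/2$ for $\|x\|\le6$, and $Q(x)=6\|x\|-18$ otherwise. Then $\|P\|\le12$ and $\|DP\|\le5$. So for $\|v\|\le1$,

$$\nabla\big(Q-\langle v,P\rangle\big)(x)\text{ equals }x-v\text{ if }\|x\|\le6,\text{ and has norm at least 1 otherwise.} \tag{4}$$

Let $\rho_t=\|z_t-a_t\|$. Let $\tau$ be the first $t$ with $\rho_t>1/4$, or $T+1$ if there is none. Put $\omega=\chi(4\sum_t\zeta(\rho_t)^2)$. For keys $u=(u_1,\dots,u_T)$, define

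$$f(\theta;u)=Q(y)+\sum_t\big(Q(z_t)-K\beta(\rho_t)\big)-\omega H_\tau,$$

$$H_t=\langle u_t,P(y)\rangle+\psi(\|y-v_t\|)\big(12+\langle a_t,P(z_t)\rangle\big),\qquad H_{T+1}=0.$$

Here $K$ is an absolute constant chosen below. Since $f$ is affine in $u$, the objective averaged over populations is $\bar F=f(\cdot\,;v)$.

**Lemma A.1.** Let $\Lambda=1+\max_t\|u_t\|$.

(a) $\|\nabla f\|\le C(\sqrt T+\Lambda)$, the gradient $\nabla f$ is $C\Lambda$-Lipschitz, and $\bar F(0)-\inf\bar F\le CT$.

(b) If $\|\nabla\bar F(\theta)\|<1/40$, then $\rho_t<0.2$ for every $t$.

(c) For the losses $f$, the left side of (1) is at most $CbG^2\sigma^2$.

*Proof.* (a) The index $\tau$ is locally constant except where some $\rho_t=1/4$, and $\omega$ vanishes near such points. So we may differentiate with $\tau$ fixed.

The function $E=\sum_t\zeta(\rho_t)^2$ has a bounded block-diagonal Hessian and satisfies $\|\nabla E\|^2\le CE$. Since $\omega=0$ when $E\ge1/2$, the first two derivatives of $\omega$ are bounded by $C$. The function $H_t$ and its first two derivatives are bounded by $C\Lambda$. The other terms act on separate blocks, with gradients that are bounded and Lipschitz. Finally, $Q\ge0=Q(0)$, and the rest of $\bar F$ has magnitude at most $KT+C$.

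(b) If $\rho_t\in[0.2,0.3]$, the term $-K\beta(\rho_t)$ has $z_t$-gradient of norm at least $K$. The other terms of $\bar F$ contribute at most a constant independent of $K$. Choosing $K$ larger than this constant by 1 excludes this case.

So $\omega=1$ near $\theta$. Suppose $\tau=t\le T$, so that $\rho_t>0.3$. The $y$-gradient is the vector in (4) with $v=v_t$, plus a nonnegative multiple of $y-v_t$ that vanishes when $\|y\|>6$. Its norm is at least $\min\{1,\|y-v_t\|\}$. Hence $\|y-v_t\|<1/40$ and $\psi=1$. The same reasoning now shows that the $z_t$-gradient has norm at least $\min\{1,\rho_t\}>0.3$, a contradiction.

(c) The centered sum of $b$ losses is $-\omega\langle\xi_\tau,P(y)\rangle$, where $\xi_t=\sum_{j\le b}(u_{j,t}-\mathbb Eu_{j,t})$ and $\xi_{T+1}=0$. Its gradient has norm at most $C\max_t\|\xi_t\|$.

Expand $\|\xi_t\|^2$. The diagonal part is at most $4bG^2\sigma^2$. Two independent keys share a block with probability $\sigma^{-2}$, so $\mathbb E\langle u,u'\rangle^2\le G^4\sigma^2$. Centering does not increase this quantity. The off-diagonal part therefore has second moment at most $2b^2G^4\sigma^2$. Its expected maximum over $t$ is at most $\sqrt{2T}\,bG^2\sigma\le2bG^2\sigma^2$. ∎

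### A.4 Tracing Clients through the Levels

**Proposition A.2.** Assume (3). Let $h$ be a demand map of order $T_0\le T/(2G)$. Suppose a private protocol run on the losses $f$ has $\mathbb E\|\nabla\bar F(\hat\theta)\|\le1/160$, where the expectation includes the hidden parameters. Then

$$\Phi_h(T)\ge\frac{T\sigma\sqrt d}{480\,G\sqrt L}.$$

*Proof.* Treat the output as an extra tick $M+1$, with a fictitious routine that only queries $\hat\theta$.

**Step 1: a referee who sees no records.** For $t\le T$, define $f^{(t)}$ from $f$ by setting $\rho_{t'}=\infty$ for all $t'\ge t$ and replacing $\psi(\|y-v_t\|)$ by 0. It depends only on $u_{\le t}$, $v_{<t}$ and $a_{<t}$. Put $f^{(T+1)}=f$.

Call a point *$t$-exposed* if $\|y-v_t\|\le1/20$ or $\rho_{t'}\le0.4$ for some $t'\ge t$. Near any other point, $f=f^{(t)}$.

The referee knows the hidden parameters. For each level it draws an independent reference vector $x_{0,t}\in\{\pm1\}^p$, with independent coordinates and mean $\mu_t$. Let $\phi(\theta)$ be the projection of $\sqrt p\,y$ onto $[-1,1]^p$. Say that $\theta$ *passes* level $t$ if $\langle\phi(\theta),x_{0,t}\rangle\ge p/5$.

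The inner product $\langle\mu_t,x_{0,t}\rangle$ has mean $p/3$. By Hoeffding's inequality it is at least $p/4$, except with probability $e^{-p/288}$. In that case every point with $\|y-v_t\|\le1/20$ passes level $t$.

The referee starts at level 1. After each broadcast, at its current level $t\le T$, it *rehearses* the local routine of that tick. That is, for every possible tuple of keys and every possible secret message, it runs the routine $N=\lceil e^{5L}\rceil$ times independently with oracle $f^{(t)}$. If some query $\theta$ passes, it records $\phi_t=\phi(\theta)$ for the first one, advances to level $t+1$, and repeats at the same tick. Otherwise it *rests* at level $t$. Once at level $T+1$, it rests there.

Let $I_t\subseteq[M]$ be the possibly empty interval of ticks at which it rests at level $t$. By (3) and the limit on secret messages, the number of rehearsed queries at one level is at most

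$$(M+1)\,M\,N\,2^{1+d/10^5}e^{L+2p/C_0}\le e^{p/3600}. \tag{5}$$

**Step 2: an ideal run.** In the *ideal run*, a contacted client uses the oracle $f^{(t)}$, where $t$ is the referee's resting level. Couple it with the real run by using the same randomness. The two agree unless an actual query of the ideal run, made at a resting level $t\le T$, is $t$-exposed. There are three ways this can happen.

* Some $\langle\mu_t,x_{0,t}\rangle<p/4$. This has probability at most $Te^{-p/288}$.
* A query has $\rho_{t'}\le0.4$ before level $t'$ is passed. Up to that time, the run agrees with the run whose referee never advances beyond $t'$, and the latter is independent of $a_{t'}$. For fixed $z$, the event $\|z-a_{t'}\|\le0.4$ implies $\langle z/\|z\|,a_{t'}\rangle\ge0.9$, which has probability at most $e^{-0.4q}$. The total is at most $2M^2Te^{-0.4q}$.
* An actual routine makes a passing query, although the $N$ rehearsals with the same keys and message did not. These $N+1$ executions are conditionally i.i.d. The total probability over ticks and levels is at most $(M+1)T/N$.

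So the runs agree except with probability $\eta\le\delta/10$.

By Markov's inequality and Lemma A.1(b), the real output is $t$-exposed for every $t\le T$ with probability at least $3/4$. Hence the ideal referee passes all levels with probability at least $1/2$. From now on, expectations refer to the ideal run.

Call level $t$ *charged*, and denote this event by $A_t$, if it is passed and $h=g(t)$ throughout $I_t$. Split the levels into $T/G$ groups of $G$ consecutive levels. The map $h$ is nonconstant on the combined intervals of fewer than $T_0$ groups. If all levels are passed, each other group contains a charged level. Therefore

$$\sum_t\Pr[A_t]\ge\frac T{4G}. \tag{6}$$

**Step 3: the total score is large.** Let $\bar\phi_t=\phi_t$ on $A_t$, and $\bar\phi_t=0$ otherwise. If $g_j=g(t)$, define the score

$$X_{j,t}=\frac1{\sqrt w}\sum_{l\in J_{j,t}}\bar\phi_{t,l}\,(x_{j,t,l}-\mu_{t,l}).$$

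Otherwise put $X_{j,t}=0$. Note that $|X_{j,t}|\le2\sqrt w$. Also let $Y_t=\mathbb E\langle\bar\phi_t,x_{0,t}-\mu_t\rangle$.

We apply the fingerprinting identity of [11, 4]. Fix all randomness except $\mu_t$ and the level-$t$ signs, including $x_{0,t}$. The oracles used before level $t$ is passed do not involve $v_t$. So $\bar\phi_t$ is a function of these signs alone.

Let $m_l(\mu_t)=\mathbb E[\bar\phi_{t,l}\mid\mu_t]$, which is a polynomial. Differentiating the product law of the signs gives

$$\mathbb E\Big[\bar\phi_{t,l}\sum_j(x_{j,t,l}-\mu_{t,l})\ \Big|\ \mu_t\Big]=(1-\mu_{t,l}^2)\,\partial_lm_l(\mu_t).$$

The sum is over the reference vector and all clients who hold coordinate $l$. Integrating by parts against the uniform prior turns the right side into $2\mathbb E[\mu_{t,l}\bar\phi_{t,l}]$. Summing over $l$ and using the passing condition,

$$\sqrt w\sum_{j=1}^n\mathbb EX_{j,t}=2\,\mathbb E\langle\bar\phi_t,\mu_t\rangle-Y_t\ge\frac{2p}5\Pr[A_t]-3Y_t.$$

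To bound $Y_t$, consider the run whose referee never advances beyond level $t$. Given $\mu_t$, its list of rehearsed level-$t$ queries is independent of $x_{0,t}$, and $\phi_t$ comes from this list. For a fixed $\phi\in[-1,1]^p$, Hoeffding's inequality gives $\Pr[\langle\phi,x_{0,t}-\mu_t\rangle>p/30]\le e^{-p/1800}$. By (5),

$$Y_t\le\frac p{30}\Pr[A_t]+2pe^{-p/3600}.$$

Combining these bounds with (6), and using $p/\sqrt w=\sigma\sqrt p$, we get

$$\sum_{j,t}\mathbb EX_{j,t}\ge\frac{T\sigma\sqrt p}{20G}. \tag{7}$$

**Step 4: each client's score is small.** Fix $j$. Let $\mathcal K_j$ be the set of charged levels with $g(t)=g_j$ and $I_t\cap R_j\ne\emptyset$, and let $k_j=|\mathcal K_j|$. Each such $I_t$ meets $R_j^h$. So in every run,

$$\sum_j\min\{\varepsilon_j\sqrt{k_j},r_j\}\le\Phi_h(T). \tag{8}$$

Put $K_j=\lceil(r_j/\varepsilon_j)^2\rceil$. Let $V_t$ indicate that $t$ is among the first $K_j$ elements of $\mathcal K_j$. Let $W_t$ indicate that $t$ is a later element. Let $\Gamma_t$ indicate that $j$ is contacted during $I_t$.

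Before level $t$ is passed, the ideal run reads her level-$t$ key only if $\Gamma_t=1$. So neither $(1-\Gamma_t)\bar\phi_t$ nor $(1-\Gamma_t)V_t\bar\phi_t$ depends on that key. Hence

$$\mathbb E[(1-\Gamma_t)X_{j,t}]=\mathbb E[(1-\Gamma_t)V_tX_{j,t}]=0.$$

Also, $\Gamma_tX_{j,t}\ne0$ implies $t\in\mathcal K_j$. With $Z=\sum_tV_tX_{j,t}$, it follows that

$$\sum_t\mathbb EX_{j,t}=\mathbb EZ+\mathbb E\sum_t\Gamma_tW_tX_{j,t}. \tag{9}$$

Define $X'_{j,t}$ and $Z'$ from the same referee output, but with a fresh copy of her keys drawn given the hidden parameters. Given the run, the $X'_{j,t}$ are independent and centered, and have variance at most 1. They also satisfy $\Pr[|X'_{j,t}|>x]\le2e^{-x^2/2}$.

In the real run, the referee sees the records only through the public transcript. Exchanging her record with the fresh copy and applying privacy shows that the primed and unprimed scores, each taken jointly with the referee's output, are $(\varepsilon_j,\delta)$-close. Passing to the ideal run adds at most $(1+e)\eta$ to $\delta$. So in the ideal run they are $(\varepsilon_j,2\delta)$-close.

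Apply this to the positive and negative parts of $Z$, using $\mathbb EZ'=0$ and $|Z|,|Z'|\le2T\sqrt w$. Since $\mathbb E|Z'|\le\mathbb E\sqrt{\min\{k_j,K_j\}}$, we get

$$\mathbb EZ\le\sinh(\varepsilon_j)\,\mathbb E|Z'|+8\delta T\sqrt w\le3\,\mathbb E\min\{\varepsilon_j\sqrt{k_j},r_j\}+8\delta T\sqrt w.$$

Closeness also gives $\Pr[\max_t|X_{j,t}|>3\sqrt L]\le3\delta$. The last sum in (9) has at most $r_j$ nonzero terms. It vanishes unless $k_j>K_j$, in which case $r_j=\min\{\varepsilon_j\sqrt{k_j},r_j\}$. Altogether,

$$\sum_t\mathbb EX_{j,t}\le6\sqrt L\ \mathbb E\min\{\varepsilon_j\sqrt{k_j},r_j\}+14\delta T\sqrt w.$$

Sum over $j$ and use (7), (8) and $n\delta\le1$:

$$\frac{T\sigma\sqrt p}{20G}\le6\sqrt L\,\Phi_h(T)+\frac{14T\sqrt p}\sigma.$$

Since $\sigma^2\ge C_0G$, the last term is at most half of the left side. As $p\ge d/4$, the proposition follows. ∎

### A.5 Proof of Theorem 4.1

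**Upper bound.** Privacy is Theorem 3.1. Let $\lambda=\lceil24000\,GL^2\rceil$. If $T^\star<\lambda$, the bound follows from $\|\nabla F\|\le1$.

Otherwise let $T=\lceil T^\star/\lambda\rceil\le2T^\star/\lambda$. Every demand map of order $T$ also has order $T^\star$. So (2) gives

$$\Phi(T)\ge\Phi(T^\star)/\sqrt\lambda\ge\lambda(T/2)^{3/2}\sqrt d.$$

Since $T\le d$, we have $10GTB_T/\gamma\le8200\,GL^2T^{3/2}\sqrt d<\Phi(T)$. Theorem 3.3 bounds the error by $6\sqrt{L\lambda/T^\star}$.

**Lower bound.** Let $T_0=T^\star+1$. Choose $h$ of order $T_0$ with $\Phi_h(T_0)<T_0^{3/2}\sqrt d$. Put

$$\lambda=480G\lceil\sqrt L\rceil,\qquad T=\lambda T_0,\qquad\sigma^2=C_0T.$$

The dimension assumption gives (3). By (2),

$$\Phi_h(T)<\frac{T^{3/2}\sqrt d}\lambda\le\frac{T\sigma\sqrt d}{480G\sqrt L}.$$

By Proposition A.2, every private protocol has $\mathbb E\|\nabla\bar F(\hat\theta)\|>1/160$.

Now rescale the losses to $\ell_j(\theta)=\frac cTf(\sqrt T\theta/G;u_j)$. For small $c$, Lemma A.1 shows that they meet all assumptions of Section 2, including (1). A protocol for these losses is equivalent to one for $f$, and gradients are multiplied by $c/(G\sqrt T)$. So some choice of hidden parameters has error at least $c/(160G\sqrt T)$, as claimed. ∎

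**The entries of Table 1.** With $k$ sweeps, $\Phi(T)=n\min\{\varepsilon\sqrt{\min\{k,T\}},r\}$. The first row is the case $k=n$.

With sliding windows, each cut splits at most $m$ clients' availability sets, so $\sum_jk_j\le n+mT$. Concavity gives $\Phi(T)\le n\min\{\varepsilon\sqrt{1+mT/n},r\}$. Equally spaced cuts attain this up to a constant for $T\le n$.

With alternation, $\Phi(T)=0$ for $T\ge2D$, because $h$ can always demand the absent population. For $T\le D/3$, any $h$ of order $T$ demands some one population throughout at least $T$ days. Then $\Phi(T)=\Theta(n\min\{\varepsilon\sqrt T,r\})$.

Solving $\Phi(T)=T^{3/2}\sqrt d$ in each case gives the table.

### A.6 Proof of Theorem 5.1

**Privacy.** Every message has norm at most 1. A check-in directly affects the counter of one step and at most $2L$ dyadic sums, all within its round. So (F1) and (F2) again give $\nu_1(S)\le e^2\nu(S)+\delta_0$, and the rest of Section A.1 is unchanged.

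**Upper bound.** On the good event of Section A.2, round $t$ has at most $4tB'_t$ check-ins. The proof of Theorem 3.2 therefore applies with $G=1$ and $B=2TB'_T$. For $T\le\sqrt d$, at least $T$ rounds are completed if $\Phi(T)>32000L^3T^2\sqrt d$.

Let $\lambda=\lceil CL^2\rceil$. If $T^\sharp<\lambda$, the claim is trivial. Otherwise, by (2), the condition holds for $T=\lceil T^\sharp/\lambda\rceil$.

Condition on the schedule. The mean messages, weighted by their quotas, telescope to $tB'_t\nabla F(\theta_{t,s})$. Before division by $tB'_t$, the estimation error has three parts.

* The centered messages form a martingale, since each client is used once. Their sum has root mean square at most $\sqrt{4tB'_t}$.
* Deviations of the counts from the quotas contribute at most $33Lt$.
* The Gaussian noise has root mean square at most $\sqrt{18L^3d}$.

Each part is at most $B'_t$, so the gradient error satisfies $\mathbb E\|e_{t,s}\|\le3/t$. A normalized step of length $1/t$ gives

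$$F(\theta_{t,s+1})\le F(\theta_{t,s})-\frac{\|\nabla F(\theta_{t,s})\|}t+\frac{2\|e_{t,s}\|}t+\frac1{2t^2}.$$

Summing over steps and completed rounds yields $\sum_t\frac1t\sum_s\mathbb E\|\nabla F(\theta_{t,s})\|\le CL$. The error is at most $CL/T+2/M\le CL^3/T^\sharp$.

**Lower bound.** Take $\lambda=480\lceil\sqrt L\rceil$, $T=\lambda(T^\sharp+1)$ and $\sigma^2=C_0T^2$. Then (3) holds, and (2) gives $\Phi(T)<T^2\sqrt d/\lambda$. By Proposition A.2, every private protocol has $\mathbb E\|\nabla\bar F(\hat\theta)\|>1/160$.

By Lemma A.1, for small $c$ the losses $\ell_j(\theta)=\frac cTf(\theta;u_j)$ are admissible and each has a 1-Lipschitz gradient. The error on them is at least $c/(160T)$. ∎
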